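\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vw}{\mathbf{w}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Convergence Proof for Reweighted ADMM\\
in Time-Varying Graph Signal Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothness and low rank are standard priors for recovering time-varying graph signals. Guo, Lou, Qin, and Yan combine them in a model with an error-function penalty on singular values, which they solve by a reweighted alternating direction method of multipliers (ADMM). Their theorem states that the iterates are bounded and have a stationary limit point when the penalty parameter exceeds the Lipschitz constant of the gradient of the smooth part. In this work, we give a short proof. In a suitable norm, one ADMM step is a proximal step on a majorant of the objective, and the other at least halves the distance between the two blocks. The resulting inequality yields both boundedness and stationarity. Like the original proof, ours evaluates the weights at the thresholded block and requires the smoothness term to be present. Two counterexamples show that the statement is false without either convention. For the weight rule printed in the original algorithm, the same proof works under an explicit larger bound on the penalty parameter.
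\end{abstract}

\section{Introduction}
Sensor networks produce data indexed by a location and a time, often with many missing entries. Such data tend to vary slowly over the network and to form a matrix of nearly low rank. Concave penalties on singular values promote low rank, and they are commonly handled by linearizing the penalty inside an ADMM iteration.

Two features complicate the analysis of this scheme. First, the linearized penalty changes at every iteration. Second, it is a weighted nuclear norm with nondecreasing weights, so it is in general still nonconvex. We show that both can be handled in a few lines when the rest of the objective is quadratic.

\subsection{Time-Varying Graph Signal Recovery}
Let $L$ be the Laplacian of a graph with $n$ vertices, let $Y\in\R^{n\times m}$ hold the data at $m$ times, and let $J\in\{0,1\}^{n\times m}$ mark the observed entries. The model of Guo, Lou, Qin, and Yan~\cite{GLQY} is
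\begin{equation}\label{eq:model}
\min_X\ F(X):=f(X)+\beta\norm{X}_{\erf},
\end{equation}
where
\[
f(X)=\frac12\norm{Y-J\circ X}_F^2+\frac\alpha2\tr\bigl(D_\theta^TX^T(L+\epsilon I)^rXD_\theta\bigr).
\]
Here $\alpha,\epsilon>0$, $\beta\ge0$, $r\ge1$, and the temporal difference matrix $D_\theta$ is lower triangular with unit diagonal. The error function (ERF) penalty $\norm{\cdot}_{\erf}$ is recalled in Section~\ref{sec:erf}. We write $\ell$ for a Lipschitz constant of $\nabla f$.

Algorithm~1 of~\cite{GLQY} splits~\eqref{eq:model} into a smooth block $X$ and a thresholded block $Z$, coupled by a penalty parameter $\rho$. Theorem~1 of~\cite{GLQY} asserts that for $\rho>\ell$ the iterates are bounded and have a stationary limit point.

Two points in that statement need care. The iteration displayed in \cite[(6)]{GLQY} computes the weights from $X$, whereas the proof uses the tangent inequality at $Z$ \cite[(13)]{GLQY} and therefore treats weights computed from $Z$. The proof also uses coercivity of $F$, which $\alpha>0$ guarantees. We prove the theorem under these same two conventions, and we show that it is false if either is dropped.

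\subsection{Related Works}
Nonconvex ADMM is usually analyzed by estimating the change of the augmented Lagrangian under each update, bounding it from below, and passing to the limit in the optimality conditions~\cite{HLR,WYZ}. This is the route of~\cite{GLQY}, of the reweighted ADMM of Sun et al.~\cite{SJCZ}, and of the recent analysis of Mei et al.~\cite{MKLA}. The closest work to ours is that of Themelis and Patrinos~\cite{TP}. For convex $f$ and an exact nonconvex proximal step, they reach the range $\rho>\ell$ by means of the Douglas--Rachford envelope. Table~\ref{tab} compares the arguments.

Several of our ingredients are known. From~\cite{TP} we take the idea of reading the $Z$-step as a forward-backward step and testing it against the previous iterate. That such a step is a proximal step on the whole objective in a modified distance appears in Liu and Pong \cite[(6)]{LP}, and for least squares it goes back to the surrogate functionals of~\cite{DDD}. A variable-metric view of Douglas--Rachford splitting with a quadratic term is given in~\cite{PSB}. Tangent majorization of singular value penalties underlies~\cite{LTYL}, and quadratic bounds on the majorization error are standard~\cite{Mairal}. The proof in~\cite{MKLA} also obtains stationarity from a quadratic minorant. Our addition is the observation that the $X$-step is a contraction in the same modified distance, which replaces the sufficient-decrease computation.

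\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.22\linewidth}p{0.25\linewidth}p{0.44\linewidth}}
\hline
Analysis & Nonsmooth step & Source of the decrease\\
\hline
Sun et al.~\cite{SJCZ} & reweighted, convex & an estimate for each update, added proximal term\\
Mei et al.~\cite{MKLA} & exact, convex subproblem & an estimate for each update, $\rho>\sqrt2\,\ell$\\
Themelis--Patrinos~\cite{TP} & exact, nonconvex & envelope, cocoercivity-type bound, case analysis\\
Guo et al.~\cite{GLQY} & reweighted, nonconvex & blockwise estimates, cocoercivity-type bound\\
This work & reweighted, nonconvex & $h/(\rho+h)\le1/2$ for $0\le h\le\rho$\\
\hline
\end{tabular}
\caption{Convergence arguments for nonconvex ADMM.}\label{tab}
\end{table}

\subsection{Contributions}
\begin{enumerate}
\item We derive the convergence theorem for all $\rho>\ell$ from a single inequality, and we show that \emph{every} limit point is stationary (Theorem~\ref{thm:main}). The only result quoted in the proof is Mirsky's inequality.
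\item We extend the conclusion to weights computed from $X$ when $\rho>\ell+\beta/(3\sigma)$, where $\sigma$ is the ERF parameter (Corollary~\ref{cor}).
\item We show that $\rho>\ell$ alone does not suffice for weights computed from $X$, and that boundedness can fail when $\alpha=0$ (Propositions~\ref{prop:cycle} and~\ref{prop:alpha}).
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:method} recalls the algorithm and contains the complete convergence proof. Section~\ref{sec:ex} presents the two counterexamples, on which that proof does not depend. Section~\ref{sec:con} concludes.

\section{Proposed Analysis}\label{sec:method}

\subsection{Error Function Weighted Nuclear Norm}\label{sec:erf}
Let $\sigma_1(Z)\ge\sigma_2(Z)\ge\cdots$ be the singular values of $Z$. Mirsky's inequality~\cite{Mirsky} states that, for real matrices of equal size,
\begin{equation}\label{eq:mirsky}
\sum_i\bigl(\sigma_i(Z)-\sigma_i(W)\bigr)^2\le\norm{Z-W}_F^2.
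\end{equation}
For a parameter $\sigma>0$ and a weight vector $\vw$, set
\[
\phi(t)=\int_0^te^{-s^2/\sigma^2}ds,\qquad
\norm{Z}_{\erf}=\sum_i\phi(\sigma_i(Z)),\qquad
\norm{Z}_{\vw,*}=\sum_iw_i\sigma_i(Z).
\]
Since $2u\le e^{u^2}$, we have $-1/\sigma\le\phi''\le0$ on $[0,\infty)$. Thus the tangent to $\phi$ at $s$ exceeds $\phi(t)$ by an amount between $0$ and $(t-s)^2/(2\sigma)$. Summing over singular values and using~\eqref{eq:mirsky}, the weights $w_i=\phi'(\sigma_i(W))$ satisfy
\begin{equation}\label{eq:tangent}
\norm{Z}_{\vw,*}=\norm{Z}_{\erf}+R_W(Z)+c_W,\qquad
0\le R_W(Z)\le\frac1{2\sigma}\norm{Z-W}_F^2,
\end{equation}
where $c_W$ does not depend on $Z$.

\subsection{The Algorithm}
From an arbitrary initial point, the iteration is
\begin{equation}\label{eq:admm}
\begin{aligned}
w_i^k&=\exp\bigl(-\sigma_i^2(W^k)/\sigma^2\bigr),\\
Z^{k+1}&\in\argmin_Z\ \beta\norm{Z}_{\vw^k,*}+\frac\rho2\norm{X^k-Z+\hat Z^k}_F^2,\\
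X^{k+1}&=\argmin_X\ f(X)+\frac\rho2\norm{X-Z^{k+1}+\hat Z^k}_F^2,\\
\hat Z^{k+1}&=\hat Z^k+X^{k+1}-Z^{k+1}.
\end{aligned}
\end{equation}
The choice $W^k=Z^k$ is the one analyzed in~\cite{GLQY}, and $W^k=X^k$ is the one displayed there.

The $Z$-step is carried out by singular value thresholding~\cite{CDC}: in a singular value decomposition of $V^k=X^k+\hat Z^k$, replace $\sigma_i(V^k)$ by $z_i=\max\{\sigma_i(V^k)-\beta w_i^k/\rho,0\}$. By~\eqref{eq:mirsky} this gives a global minimizer, because $z_i$ minimizes $\beta w_i^kz+\frac\rho2(z-\sigma_i(V^k))^2$ over $z\ge0$ and the $z_i$ are nonincreasing.

\subsection{Convergence Analysis}\label{sec:conv}
The function $f$ is a nonnegative quadratic with Hessian
\[
H(E)=J\circ E+\alpha(L+\epsilon I)^rED_\theta D_\theta^T .
\]
As $\alpha,\epsilon>0$ and $D_\theta$ is invertible, the eigenvalues of $H$ lie in $(0,\ell]$. In particular, $f$ is coercive. For $\rho>\ell$, we define a norm $|\cdot|$ and a residual $\delta_k$ by
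\[
|E|^2:=\tfrac12\langle E,(\rho I-H)E\rangle,\qquad \delta_k:=|X^k-Z^k|^2.
\]
We call $X$ \emph{stationary} if $F(Z)\ge F(X)-o(\norm{Z-X}_F)$ as $Z\to X$. This says that $0$ is a Fr\'echet subgradient of $F$ at $X$. It implies $0\in\nabla f(X)+\beta\,\partial\norm{X}_{\erf}$ for the limiting and Clarke subdifferentials as well.

\begin{theorem}\label{thm:main}
Let $\rho>\ell$ and $W^k=Z^k$. Every sequence $\{(X^k,Z^k,\hat Z^k)\}$ generated by~\eqref{eq:admm} is bounded, and so has a limit point. Each limit point has the form $(X^\star,X^\star,-\nabla f(X^\star)/\rho)$, where $X^\star$ is a stationary point of~\eqref{eq:model}.
\end{theorem}

\begin{proof}
Let $k\ge1$. The optimality condition for $X^k$ reads
\begin{equation}\label{eq:dual}
\rho\hat Z^k=-\nabla f(X^k).
\end{equation}
The update of $\hat Z$ therefore gives $\rho(X^{k+1}-Z^{k+1})=H(X^k-X^{k+1})$, that is,
\begin{equation}\label{eq:half}
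X^{k+1}-Z^{k+1}=(\rho I+H)^{-1}H\,(X^k-Z^{k+1}).
\end{equation}
The eigenspaces of $H$ are orthogonal for $|\cdot|$, and on the one with eigenvalue $h$ this operator is the scalar $h/(\rho+h)\in[0,\frac12]$. Hence $|Z^{k+1}-X^k|^2\ge4\delta_{k+1}$.

As functions of $Z$, the quadratics $\frac\rho2\norm{X^k-Z+\hat Z^k}_F^2$ and $f(Z)+|Z-X^k|^2$ have the same Hessian and, by~\eqref{eq:dual}, the same gradient at $X^k$. So they differ by a constant, and by~\eqref{eq:tangent} the point $Z^{k+1}$ minimizes $F(Z)+|Z-X^k|^2+\beta R_{W^k}(Z)$. Consequently,
\begin{equation}\label{eq:key}
F(Z^{k+1})+4\delta_{k+1}\le F(Z)+|Z-X^k|^2+\frac\beta{2\sigma}\norm{Z-W^k}_F^2
\qquad\text{for all }Z.
\end{equation}

Taking $Z=Z^k$ shows that the nonnegative quantity $F(Z^k)+\delta_k$ drops by at least $3\delta_{k+1}$ in each step. Thus $\delta_k\to0$ and $F(Z^k)$ converges. Since $F\ge f$ is coercive, $\{Z^k\}$ is bounded. So is $\{X^k\}$, because $\delta_k\to0$, and so is $\{\hat Z^k\}$, by~\eqref{eq:dual}.

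For the same two reasons, a limit point has the stated form. By continuity, $F(X^\star)$ is the limit of the whole sequence $F(Z^k)$. Passing to the limit in~\eqref{eq:key} along the subsequence gives
\[
F(X^\star)\le F(Z)+|Z-X^\star|^2+\frac\beta{2\sigma}\norm{Z-X^\star}_F^2\qquad\text{for all }Z.
\]
The last two terms are $O(\norm{Z-X^\star}_F^2)$, so $X^\star$ is stationary.
\end{proof}

\begin{corollary}\label{cor}
The conclusions of Theorem~\ref{thm:main} hold for $W^k=X^k$ if $\rho>\ell+\beta/(3\sigma)$.
\end{corollary}

\begin{proof}
At $Z=Z^k$, the last term of~\eqref{eq:key} is at most $\kappa\delta_k$, where $\kappa=\beta/(\sigma(\rho-\ell))<3$. So $F(Z^k)+(1+\kappa)\delta_k$ drops by at least $(3-\kappa)\delta_{k+1}$ in each step. The rest is unchanged.
\end{proof}

\section{Counterexamples}\label{sec:ex}
This section shows that the two conventions in Theorem~\ref{thm:main} are needed. Both examples start from $\hat Z^0=-\nabla f(X^0)/\rho$, so that \eqref{eq:dual}--\eqref{eq:key} also hold for $k=0$.

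\subsection{Weights from the Smooth Block}

\begin{proposition}\label{prop:cycle}
Let $m=4$ and fix any $D_\theta$, $\epsilon$, and $r$. On the complete graph with $24$ vertices, there are data $J,Y$ and parameters $\alpha,\beta,\sigma>0$ and $\rho>\ell$ for which~\eqref{eq:admm} with $W^k=X^k$ has an orbit of period two. No $X^k$ or $Z^k$ on this orbit is stationary, even in the limiting or Clarke sense.
\end{proposition}

\begin{proof}
We prescribe the effect of the thresholding step, and then choose data that produce it.

\emph{Setup.} On vectors with zero sum, $(L+\epsilon I)^r$ acts as its largest eigenvalue $\nu$. For small $\tau>0$, put
\[
\alpha=\frac{\tau^3}{\nu\norm{D_\theta}_2^2},\qquad \ell=1+\tau^3,\qquad\rho=1+2\tau^3.
\]
We use signals and data of the form $\frac1{\sqrt2}\left[\begin{smallmatrix}X\\-X\end{smallmatrix}\right]$, with the same mask on both halves. This embedding preserves singular values and commutes with the updates. We may therefore work with $12\times4$ matrices and the Hessian $E\mapsto J\circ E+ET$, where $T=\alpha\nu D_\theta D_\theta^T$ has norm $\tau^3$.

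Write each row as a column vector in $\R^4$. Choose orthonormal coordinates in which the unit vectors of the four times are $\frac12S\one$, where $\one=(1,1,1,1)^T$ and $S=\diag(1,a,b,ab)$ with $a,b=\pm1$. For $p=(p_0,p_1)\in[0,\tau^2]^2$, let
\[
\Gamma_0=\diag(\tfrac34,0,1-p_0,0),\qquad\Gamma_1=\diag(1-p_1,1-\tau,0,0),
\]
with subscripts read modulo $2$. All estimates below are uniform in $p$, and all choices are continuous in $p$.

For now, replace the $Z$-step by $Z^{k+1}=V^k\Gamma_k$. By~\eqref{eq:dual} and~\eqref{eq:half}, corresponding rows $x^k,v^k,y$ of $X^k,V^k,Y$ satisfy
\begin{equation}\label{eq:row}
v^k=x^k-(Ax^k-y)/\rho,\qquad(\rho I+A)x^{k+1}=\rho\Gamma_kv^k+Ax^k.
\end{equation}
Here $A=I+T$ for a completely observed row. For a row missing only the time with unit vector $\ve$, we have $A=I-\ve\ve^T+T$ and $y\perp\ve$.

At $\tau=0$, a complete row has $v^k=y$ and $x^{k+1}=(\Gamma_ky+x^k)/2$. An incomplete row has
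\begin{equation}\label{eq:missing}
v^k=y+(\ve^Tx^k)\ve,\qquad\ve^Tv^{k+1}=\ve^T\Gamma_kv^k,
\end{equation}
and its observed entries are averaged with those of $\Gamma_kv^k$. In both cases the recursion is triangular, with diagonal coefficients $\frac12$ or $\ve^T\Gamma_k\ve\in[0,\frac12]$. Hence, for small $\tau$, \eqref{eq:row} has a unique $2$-periodic solution. It is linear in $y$ and differs by $O(\tau)\norm{y}$ from the solution at $\tau=0$. For a complete row, comparison with $T=0$ and $\rho=1$ gives the sharper estimates
\begin{equation}\label{eq:complete}
v^k=K_ky,\quad K_k=I+O(\tau^3),\qquad
x^k=\bigl(\tfrac13\Gamma_k+\tfrac23\Gamma_{k+1}+O(\tau^3)\bigr)y.
\end{equation}

\emph{Eight incomplete rows.} Index them by $j=(a,b,c)$ with $c\in\{29,30\}$. Let $\ve=\frac12S\one$ and $u=(28,c-1,c,-c-2)^T$, and let $y_j$ be the projection of $Su$ onto $\ve^\perp$. At $\tau=0$ we have
\[
\one^T\Gamma_0u=c+21=\one^T(u-\one),\qquad\one^T\Gamma_1(u-\one)=c+25=\one^Tu.
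\]
By~\eqref{eq:missing}, the periodic solution at $\tau=0$ is thus $v_j^0=Su$, $v_j^1=S(u-\one)$. For these vectors, put
\[
\Delta_j=v_j^0(v_j^0)^T-v_j^1(v_j^1)^T=S(u\one^T+\one u^T-\one\one^T)S.
\]
The entries of $\Delta_j$ in the pairs of positions $(12,34)$, $(13,24)$, and $(14,23)$ are
\[
a\,(c+26,-3),\qquad b\,(c+27,-4),\qquad ab\,(25-c,2c-2).
\]
Summing over the signs against $a$, $b$, or $ab$ isolates one pair, and in each pair the two values of $c$ give independent vectors. So the off-diagonal parts of the $\Delta_j$ span $\R^6$. Moreover,
\[
\tfrac14\textstyle\sum_j\Delta_j=\diag(110,112,116,-128).
\]

\emph{Four complete rows.} Let $Y$ consist of the eight incomplete rows $\tau\sqrt{\mu_j}\,y_j$ and the four complete rows of $P^{1/2}$, with $\mu_j>0$ and $P\succ0$ to be chosen. If $v_j^k$ now denotes the periodic solution for $y_j$ at the given $\tau$, then
\[
G_k:=(V^k)^TV^k=K_kPK_k^T+\tau^2\textstyle\sum_j\mu_jv_j^k(v_j^k)^T.
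\]
We require
\[
G_1=\diag(1+4\tau^2,\,1+\tau^2,\,1,\,\tfrac12),
\]
which determines $P$ as an affine function of $\mu$. Then $\tau^{-2}(G_0-G_1)$ equals $\sum_j\mu_j\Delta_j$ plus an affine function of $\mu$ with coefficients $O(\tau)$. The condition that $G_0$ be diagonal is thus an $O(\tau)$ perturbation of a linear system of full row rank that is solved by $\mu_j=\frac14$. Take the solution nearest to this point. Then $\mu_j=\frac14+O(\tau)>0$, $P=G_1+O(\tau^2)\succ0$, and $G_0$ is diagonal with
\[
G_0=\diag(1+114\tau^2,\,1+113\tau^2,\,1+116\tau^2,\,\tfrac12-128\tau^2)+O(\tau^3).
\]
So each $V^k$ has distinct singular values. Its right singular vectors are the coordinate vectors, in the order $3,1,2,4$ for $V^0$ and $1,2,3,4$ for $V^1$.

\emph{The weights.} By~\eqref{eq:complete}, $(X^k)^TX^k=(\frac13\Gamma_k+\frac23\Gamma_{k+1})^2+O(\tau^2)$. Up to $O(\tau^2)$, the three largest singular values are therefore
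\[
\tfrac{11}{12},\ \tfrac23(1-\tau),\ \tfrac13\quad\text{for }X^0,\qquad\qquad
\tfrac56,\ \tfrac23,\ \tfrac13(1-\tau)\quad\text{for }X^1.
\]
Choose $\beta,\sigma>0$ so that the threshold $\lambda(t)=(\beta/\rho)e^{-t^2/\sigma^2}$ satisfies
\[
\lambda(\sigma_2(X^0))=\tfrac14\sigma_2(V^0),\qquad\lambda(\sigma_2(X^1))=\tau\sigma_2(V^1).
\]
This is possible because $\sigma_2(X^0)<\sigma_2(X^1)$, and it gives $\sigma^{-2}\sim\frac9{8\tau}\log\frac1\tau$. For small $\tau$, it follows that
\begin{equation}\label{eq:steep}
\lambda(t)\le\tau^2\quad\text{for }t\ge0.7,\qquad\lambda(t)\ge1/\tau\quad\text{for }0\le t\le0.5.
\end{equation}
The true $Z$-step thus removes the last two singular values of $V^k$. It multiplies the second by $\frac34$ if $k=0$ and by $1-\tau$ if $k=1$. It multiplies the first by $1-p_k'$, where $p_k'=\lambda(\sigma_1(X^k))/\sigma_1(V^k)\in[0,\tau^2]$. By Brouwer's theorem, the continuous map $p\mapsto p'$ of the square $[0,\tau^2]^2$ into itself has a fixed point. For that $p$, the true $Z$-step returns $V^k\Gamma_k$, and the periodic solution is an orbit of~\eqref{eq:admm}.

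\emph{Nonstationarity.} Consider the continuous function
\[
\psi(X)=\frac{d}{dt}F(tX)\Big|_{t=1}=\langle\nabla f(X),X\rangle+\rho\sum_i\sigma_i(X)\,\lambda(\sigma_i(X)).
\]
Every Fr\'echet subgradient $\xi$ of $F$ at $X$ satisfies $\langle\xi,X\rangle=\psi(X)$, and this identity passes to limits and convex combinations. So $\psi$ vanishes at stationary points in all three senses. At $X^k$, the first term is $O(1)$, while by~\eqref{eq:steep} the third singular value contributes at least $1/(4\tau)$. Hence $\psi(X^k)>0$. The nonzero singular values of $Z^{k+1}=V^k\Gamma_k$ exceed $0.7$, so~\eqref{eq:complete} and~\eqref{eq:steep} give
\[
\psi(Z^{k+1})=-\tr(\Gamma_k-\Gamma_k^2)+O(\tau^2)\le-\tau+O(\tau^2)<0.\qedhere
\]
\end{proof}

\subsection{No Smoothness Term}

\begin{proposition}\label{prop:alpha}
If $\alpha=0$, the iterates can be unbounded for $W^k=Z^k$ and every $\rho>\ell$.
\end{proposition}

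\begin{proof}
Take $\beta=\sigma=1$ and
\[
J=\begin{bmatrix}0&1\\1&1\end{bmatrix},\qquad
Y=\begin{bmatrix}0&10\\10&0\end{bmatrix},\qquad
X^0=Z^0=\begin{bmatrix}1000&10\\10&0.1\end{bmatrix}.
\]
The proof of Theorem~\ref{thm:main} uses $\alpha>0$ only for boundedness. A bounded sequence would therefore yield a stationary $X$ with $F(X)\le F(X^0)<\phi(\infty)+0.005<1$. Let $s_1\ge s_2$ be its singular values. From $f(X)<1$ we get $X_{12},X_{21}>8$. Hence $s_1>8$ and $f(X)+\phi(s_2)<0.01$, which forces $s_2<0.1$.

If $s_2>0$, reducing $s_2$ lowers $F$ at a rate of at least $\phi'(s_2)-\sqrt{2f(X)}>0.99-0.15$. If $s_2=0$, then $X_{11}X_{22}>64$, so $X_{22}^2>64^2/s_1^2$. Replacing $(X_{11},X_{22})$ by $(e^tX_{11},e^{-t}X_{22})$ keeps the rank equal to one, and the derivative of $F$ at $t=0$ is
\[
-X_{22}^2+e^{-s_1^2}\,\frac{X_{11}^2-X_{22}^2}{s_1}\le-\frac{64^2}{s_1^2}+s_1e^{-s_1^2}<0.
\]
Both cases contradict stationarity.
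\end{proof}

\subsection{Discussions}
The quantity $F(Z^k)+\delta_k$ equals the augmented Lagrangian of~\cite{GLQY} along the iterates, so the simplification lies in how it is handled. In this form it is visibly nonnegative, and no separate lower bound is needed. Its decrease follows from~\eqref{eq:half}, without cocoercivity and without balancing a primal decrease against a dual increase. Stationarity follows from the same inequality~\eqref{eq:key}, without subdifferential calculus for singular values.

The proof also needs no estimate of $Z^{k+1}-Z^k$. In \cite[(13)]{GLQY}, a decrease of $\frac\rho2\norm{Z^{k+1}-Z^k}_F^2$ is inferred from the optimality of $Z^{k+1}$. That inference is valid for a convex penalty, but $\norm{\cdot}_{\vw,*}$ is not convex when $w_1<w_2$, as one sees at $\diag(1,0)$, $\diag(0,1)$, and their midpoint. Our argument uses only that $Z^{k+1}$ is a global minimizer.

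\section{Conclusions and Future Work}\label{sec:con}
Measuring distances with $\rho I-H$ reduces the convergence theorem of~\cite{GLQY} to one inequality, used once for descent and once for stationarity. The range $\rho>\ell$ is valid for weights computed from the thresholded block. For weights computed from the smooth block it is not, and $\rho>\ell+\beta/(3\sigma)$ suffices. We have not determined the sharp bound for the latter rule. The argument relies on $f$ being quadratic, and it does not address the $\ell_1$-fidelity algorithm of~\cite{GLQY}, which the original theorem does not cover either.

\end{document}
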